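# On Recursive Feature Machines with Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression can attain the Bayes risk when its kernel may depend on the data, but the kernel that shows this is built from the posterior. We prove that a simple polynomial-time rule does as well on a large class of problems. The rule is a damped recursive feature machine, which alternates kernel regression with an update of the kernel by the average gradient outer product. On every Gaussian multi-index model of leap at most two in $d$ dimensions, it comes within any $\varepsilon$ of the Bayes risk after $O(\log d)$ passes over one dataset of size $O(d)$. With quantized labels this covers every polynomial of a fixed number of unknown directions. On every multi-index classification problem, whatever its leap, it matches a lower bound for statistical query algorithms. A fixed kernel does no better than affine regression at this sample size.

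## 1 Introduction

Simon (2022) observed that kernel regression (KR) returns the posterior mean if its kernel is the posterior second moment of the target. Computing that kernel requires solving the learning problem first. The question behind the observation is whether a practical rule for adapting the kernel, with no knowledge of the prior, can do as well. A leading candidate is the recursive feature machine (RFM) of Radhakrishnan et al. (2024). It fits a kernel predictor, reweights the input space by that predictor's average gradient outer product (AGOP), and repeats. Related iterations go back to Hristache et al. (2001).

The standard test of such a rule is the multi-index model, whose labels depend on a few unknown directions in $\mathbb R^d$. Zhu et al. (2026) analyze the first RFM step. It finds these directions from $d^{p+\delta}$ samples if all of them appear in the part of the target of degree at most $p$. Zhu et al. (2025) analyze several steps of a diagonal variant on the hypercube, with an extra statistic added to the AGOP and fresh data at each step. Whole trajectories on a single dataset have been analyzed for linear predictors (Radhakrishnan et al., 2025; Cheng et al., 2026).

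We analyze the whole trajectory of a nonlinear RFM on a single dataset and obtain the optimal sample size $O(d)$. The directions are arbitrary. They may be invisible to first moments, and some may become detectable only after others are learned. Purpose-built spectral and message-passing methods already reach this sample size (Chen and Meka, 2020; Troiani et al., 2025; Damian et al., 2025). What is new is that iterating KR reaches it too, on the whole class where this is believed possible.

Section 2 defines the model and the algorithm. Section 3 contains the main theorem, its proof and a discussion, and Section 4 lists what remains open. Supporting proofs are in the appendices.

## 2 Preliminaries

**The model.** Let $x\sim N(0,I_d)$ and $z=U^\top x$, where $U\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns. The label $y\in\mathbb R^q$ satisfies $|y|\le1$ and is independent of $x$ given $z$. The law of $(z,y)$, called the *link*, is unknown and does not vary with $d$. We observe $n$ independent pairs $(x^{(j)},y^{(j)})$. The risk of a predictor is $\mathcal E(f)=\mathbb E|y-f(x)|^2$.

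For a subspace $V\subseteq\mathbb R^r$, let $z_V$ be the projection of $z$ onto $V$, and let $\mathcal E_V=\mathbb E|y-\mathbb E[y\mid z_V]|^2$. The Bayes risk with $U$ known is $\mathcal E_{\rm Bayes}=\mathcal E_{\mathbb R^r}$. Call $V$ *closed* if, for every unit vector $u\perp V$,
$$\mathbb E[y\,(u\cdot z)\mid z_V]=0,\qquad \mathbb E[y\,((u\cdot z)^2-1)\mid z_V]=0. \tag{1}$$

Write $\delta_u\psi=(u\cdot z)\psi-\partial_u\psi$. By polarization and the density of polynomials, $V$ is closed exactly when $\mathbb E\langle y,\delta_u\psi\rangle=0$ for all $u\perp V$ and all $\psi$ of the form
$$\psi(z)=h(z_V)\,\ell(z),\qquad h\text{ an }\mathbb R^q\text{-valued polynomial},\quad \ell\text{ affine}. \tag{2}$$
This condition is linear in $u$, and $(V\cap V')^\perp=V^\perp+V'^\perp$. So intersections of closed subspaces are closed, and there is a smallest closed subspace $V_*$. Put $\mathcal E_*=\mathcal E_{V_*}$.

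Following Abbe et al. (2023), we say that the link has *leap at most two* if $\mathcal E_*=\mathcal E_{\rm Bayes}$. For example, $\operatorname{sign}(z_1z_2)$ has leap at most two, while $\operatorname{sign}(z_1z_2z_3)$ has $V_*=\{0\}$.

**The algorithm.** For $M\succ0$ with $\operatorname{tr}M=1/16$, let
$$K_M(x,x')=\exp(x^\top Mx').$$
Its reproducing kernel Hilbert space is $\mathcal H_M$, with norm $\|\cdot\|_M$. For vector-valued functions, squared norms are summed over coordinates.

Fix a ridge $\lambda\in(0,1/e)$. We clip the influence of outlying samples by using the average
$$\hat{\mathbb E}F=\frac1n\sum_j\rho(x^{(j)})\,F(x^{(j)},y^{(j)}),\qquad \rho(x)=\min\{1,\ \lambda^{-6}/K_M(x,x)\}.$$
The KR predictor and its AGOP are
$$\hat f_M=\arg\min_f\ \hat{\mathbb E}|y-f|^2+\lambda\|f\|_M^2,\qquad A_M=\hat{\mathbb E}\big[\nabla\hat f_M\nabla\hat f_M^\top\big]\in\mathbb R^{d\times d}.$$
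Set $\beta=1/\log(1/\lambda)$ and $G_0=d^{-4}I$. For $t=0,\dots,T-1$, compute
$$M_t=\frac{G_t^{1/4}}{16\operatorname{tr}G_t^{1/4}},\qquad G_{t+1}=\frac{G_t+\beta A_{M_t}}{1+\beta}. \tag{3}$$
Return the predictor $\hat f_{M_t}$ with the smallest training error $\hat{\mathbb E}|y-\hat f_{M_t}|^2$.

This is RFM with matrix power $1/4$, trace normalization, a moving average and clipping. Every step uses the same $n$ samples. The only parameters are $\lambda$ and $T$.

## 3 Fixed and Learned Kernels

### 3.1 Fixed Kernels

We begin with the baseline, a standard dimension bound (cf. Kamath et al., 2020; Ghorbani et al., 2021).

**Proposition 1 (Fixed kernels).** *Let $U$ be uniformly distributed and $n=o(d^2)$. For any kernel chosen without the labels, and any ridge, the expected risk of KR is at least that of the best affine predictor, minus $o(1)$.*

The proof is in Appendix C. The bound applies in particular to the optimal prior kernel.

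### 3.2 The Learned Kernel

**Theorem 2 (RFM with linearly many samples).** *For every link and every $\varepsilon\in(0,1)$ there is $\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, let $d\ge r$ and $U$ be arbitrary, and let*
$$n\ge\lambda^{-48}d,\qquad T\ge\log(1/\lambda)\log(d/\lambda).$$
*Then the returned predictor has expected risk at most $\mathcal E_*+\varepsilon$. Moreover, with probability at least $1-\varepsilon$, all but $\varepsilon T$ of the iterates satisfy $\mathcal E(\hat f_{M_t})\le\mathcal E_*+\varepsilon$.*

**Remark.** Suppose the link has leap at most two, and put any prior on $U$. The posterior mean $f_{\rm post}$ has risk at least $\mathcal E_{\rm Bayes}$. By Pythagoras, the returned predictor therefore satisfies $\mathbb E\|\hat f-f_{\rm post}\|_2^2\le\varepsilon$. In this sense iteration (3) does the job of the posterior kernel.

For a real label $Y$, one-hot encoding enlarges the class of targets. Following Damian et al. (2025), say that $Y$ has *generative leap at most two* if the following holds. Whenever $u\cdot z$ and $(u\cdot z)^2-1$ have mean zero given $(z_V,Y)$ for all unit $u\perp V$, the label $Y$ is independent of $z$ given $z_V$.

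**Corollary 3 (Real labels).** *Let $Y$ be independent of $x$ given $z$, with $\mathbb EY^2<\infty$ and generative leap at most two. For every $\varepsilon>0$ there is a finite quantization $Y'$ of $Y$ with the following property. Running (3) on the one-hot encoding of $Y'$, and regressing $Y'$ with the returned kernel, gives*
$$\mathbb E\big\|\hat f-\mathbb E[Y\mid x]\big\|_2^2\le\varepsilon$$
*from $O(d)$ samples in $O(\log d)$ steps. This applies to $Y=p(z)$ for every polynomial $p$.*

For classification, the risk $\mathcal E_*$ and the order of $n$ both match lower bounds.

**Proposition 4 (Lower bounds).** *Let $y$ be one-hot and $U$ uniformly distributed.*

*(a) Fix $\delta\in(0,3/4)$. Suppose an algorithm learns about the data only through $\exp(d^\delta)$ adaptive queries $\mathbb E\phi(x,y)$ with $|\phi|\le1$, each answered to within $d^{-3/4+\delta}$. For some valid answers, its expected risk is at least $\mathcal E_*-o(1)$.*

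*(b) For every $\varepsilon>0$ there is $c>0$ such that every algorithm given $n\le cd$ samples has expected risk at least $\mathcal E_{\{0\}}-\varepsilon$ for large $d$.*

The tolerance in (a) is the sampling error of $d^{3/2-2\delta}$ examples. The argument is the usual one (Feldman et al., 2017), and closely related bounds appear in Diakonikolas et al. (2025) and Damian et al. (2025). Appendix C proves Corollary 3 and Proposition 4.

The proof of Theorem 2 rests on two lemmas. Constants $C$ depend only on $r$ and $q$. A bound $\lambda^{-o(1)}$ means at most $C_a\lambda^{-a}$ for every $a>0$, uniformly in $d,n,U,M$. For matrices, $\|\cdot\|$ is the operator norm. We write $\tilde x=(1,x)$.

Given $M$, abbreviate $\hat f=\hat f_M$ and $A=A_M$, and let $f$ minimize $\mathcal E(f)+\lambda\|f\|_M^2$. The residuals are $R=y-f$ and $\hat R=y-\hat f$. Comparison with the zero function gives
$$\|R\|_2\le1,\qquad \|f\|_M\le\lambda^{-1/2},\qquad \|\hat f\|_M\le\lambda^{-1/2}.$$
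Define $SF=\mathbb E[K_M(\cdot,x)F(x,y)]$, and define $\hat S$ in the same way from $\hat{\mathbb E}$. The normal equations and their derivatives read
$$\lambda f=SR,\quad \lambda\hat f=\hat S\hat R,\quad \lambda\,\partial_vf=S\big((Mv\cdot x)R\big),\quad \lambda\,\partial_v\hat f=\hat S\big((Mv\cdot x)\hat R\big). \tag{4}$$

The first lemma holds for all $M$ at once, which is what lets us reuse the data. It is proved in Appendix A.

**Lemma 5 (Uniform estimates).** *Let $n\ge\lambda^{-48}d$. With probability at least $1-C\lambda^2$, the following hold for all $M$, all $|v|\le1$ and all $h\in\mathcal H_M^q$.*

*(a) The numbers $\hat{\mathbb E}|\hat R|^2$, $\mathcal E(\hat f)$ and $\mathcal E(f)$ differ by at most $C\lambda$, and $\|\partial_vf\|_2^2\le2v^\top Av+C\lambda$.*

*(b) We have $\hat{\mathbb E}[|\hat R|^2(v\cdot x)^2]\le\lambda^{-o(1)}$ and*
$$\big\|\hat{\mathbb E}[\langle\hat R,h\rangle\tilde x\tilde x^\top]-\mathbb E[\langle R,h\rangle\tilde x\tilde x^\top]\big\|\le C\lambda\|h\|_M.$$

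*(c) We have $\operatorname{tr}A^{1/4}\le\lambda^{-o(1)}$.*

The second lemma is deterministic. It describes a step at which $w^\top(\log G)w$ barely increases, and is proved in Appendix B.

**Lemma 6 (Slow growth).** *Let $G=N^4$ with $N\succ0$, let $A\succeq0$ and $\beta>0$, and let $w$ be a unit vector with*
$$\Gamma:=w^\top\big(\log(G+\beta A)-\log G\big)w\le1.$$
*Write $[v]=|Nv|\,(v^\top Av)^{1/2}$. Let $\kappa>0$, put $\eta=(\kappa^2\Gamma/\beta)^{1/4}$, and let $J\ge1$ be an integer.*

*(a) There are $\tau\in[\beta,3\beta]$ and $v$ with $|\tau(G+\tau)^{-1}w-v|^2\le\Gamma$ and $v^\top Av\le3\Gamma$.*

*(b) If $(b\cdot Nv)^2\le\kappa\|N\|^{-1}[v]$ for all $v$, then $|b\cdot w|\le|b|/J+\sqrt J\,\eta+|b|\sqrt\Gamma$.*

*(c) If $Q$ is symmetric and $(u^\top QNv)^2\le\kappa\,(u^\top N^{-1}u)\,[v]$ for all $u,v$, then for every matrix $Q_0$,*
$$|w^\top Qw|\le\|Q-Q_0\|+\|Q_0\|_F/\sqrt J+2J\big(\eta+\|Q\|\sqrt\Gamma\big).$$

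**Proof of Theorem 2.** We work on the event of Lemma 5.

*Step 1: the normalization stays small.* The map $X\mapsto\operatorname{tr}X^{1/4}$ is subadditive on positive semidefinite matrices (McCarthy, 1967). Unrolling (3) and applying Lemma 5(c) gives, for every $t$,
$$\operatorname{tr}G_t^{1/4}\le1+\lambda^{-o(1)}\sum_{k\ge1}\beta^{1/4}(1+\beta)^{-k/4}\le\lambda^{-o(1)}. \tag{5}$$

*Step 2: most steps are quiet.* We use the potential $\Psi_t=\operatorname{tr}(U^\top(\log G_t)U)$, of the kind familiar from matrix multiplicative weights (Tsuda et al., 2005). Its increment is $\Gamma_t-r\log(1+\beta)$, where
$$\Gamma_t=\operatorname{tr}\,U^\top\big(\log(G_t+\beta A_{M_t})-\log G_t\big)U.$$
The difference of logarithms is positive semidefinite, so $\Gamma_t\ge0$. We have $\Psi_0=-4r\log d$, and (5) gives $\Psi_T\le4r\log(1/\lambda)$ for small $\lambda$. Hence
$$\sum_{t<T}\Gamma_t\le4r\log(d/\lambda)+r\beta T\le5r\beta T.$$
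Call $t$ *quiet* if $\Gamma_t\le5r\beta/\varepsilon$. All but $\varepsilon T$ steps are quiet.

We claim that, for small $\lambda$, every quiet step has $\mathcal E(f)\le\mathcal E_*+\varepsilon/2$. By Lemma 5(a), this bounds the risk of the quiet iterates and of the returned one. Off the event of Lemma 5 the risk is at most $C/\lambda$, since $\|\hat f\|_2\le2\|\hat f\|_M$. That event adds at most $C\lambda$ to the expected risk, so the claim implies the theorem.

To prove the claim, take any sequence of instances and quiet steps along which $\lambda\to0$. We must show that $\limsup\mathcal E(f)\le\mathcal E_*$. All limits below are along this sequence, and we drop the index $t$.

Put $N=G^{1/4}=cM$, where $c\le\lambda^{-o(1)}$ by (5). For every unit $w$ in the range of $U$, the number $\Gamma$ of Lemma 6 is at most $\Gamma_t$. Thus $\Gamma\to0$ and $\Gamma/\beta$ is bounded.

Call a bounded sequence of vectors $u$ *cheap* if $u^\top M^{-1}u\le\lambda^{-o(1)}$. A *cheap polynomial* is a fixed $\mathbb R^q$-valued polynomial evaluated at finitely many forms $u\cdot x$ with $u$ cheap. Its $L^p$ norms are bounded. The squared $\mathcal H_M$-norm of $\prod_{i\le k}(u_i\cdot x)$ is the permanent of $(u_i^\top M^{-1}u_j)_{ij}$, which is at most $k!\prod_iu_i^\top M^{-1}u_i$. So every cheap polynomial $h$ satisfies
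$$\|h\|_M^2\le\lambda^{-o(1)},\qquad \|(u\cdot x)h\|_M^2\le\lambda^{-o(1)}\,u^\top N^{-1}u\quad\text{for all }u\in\mathbb R^d. \tag{6}$$

*Step 3: the residual has no second-order correlation with $z$.* We show that for every cheap polynomial $h$ and every fixed scalar polynomial $p$ of degree at most two,
$$\mathbb E\big[\langle R,h\rangle\,p(z)\big]\to0. \tag{7}$$
For $p=1$, equations (4) and (6) give $|\mathbb E\langle R,h\rangle|=\lambda|\langle f,h\rangle_M|\le\lambda^{1/2-o(1)}$.

For any $v$, let $\nu=(Mv\cdot x)\hat R$. The reproducing property and (4) give
$$\|\hat S\nu\|_M^2=\hat{\mathbb E}\langle\nu,\hat S\nu\rangle=\lambda\,\hat{\mathbb E}\langle\nu,\partial_v\hat f\rangle\le\lambda^{1-o(1)}\,|Mv|\,(v^\top Av)^{1/2},$$
where the last step uses Cauchy–Schwarz and Lemma 5(b). Also $\hat{\mathbb E}\langle\nu,\phi\rangle=\langle\hat S\nu,\phi\rangle_M$ for every $\phi\in\mathcal H_M^q$. Since $N=cM$, we obtain
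$$\Big(\hat{\mathbb E}\big[(Nv\cdot x)\langle\hat R,\phi\rangle\big]\Big)^2\le\lambda^{1-o(1)}\,[v]\,\|\phi\|_M^2 .$$
Take $\phi=h$ and $\phi=(u\cdot x)h$, and use (6). It follows that
$$b=\hat{\mathbb E}[\langle\hat R,h\rangle x],\qquad Q=\hat{\mathbb E}[\langle\hat R,h\rangle xx^\top]$$
satisfy the hypotheses of Lemma 6(b) and (c) with $\kappa=\lambda^{1-o(1)}$. In particular $\eta\to0$.

Let $Q_0=\mathbb E[\langle R,h\rangle(xx^\top-I)]$. For symmetric $H$, Hölder's inequality and Gaussian hypercontractivity give
$$\operatorname{tr}(Q_0H)\le\|R\|_2\,\|h\|_4\,\|x^\top Hx-\operatorname{tr}H\|_4=O(\|H\|_F).$$
So $\|Q_0\|_F$ is bounded. By Lemma 5(b) and the case $p=1$, we have $\|Q-Q_0\|\to0$, and $|b|$ is bounded.

Now apply Lemma 6, take the limit along the sequence, and then let $J\to\infty$. This gives $b\cdot w\to0$ and $w^\top Qw\to0$ for unit $w$ in the range of $U$. Lemma 5(b) and polarization yield (7).

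*Step 4: the learned subspace is closed.* Let
$$V=\{a\in\mathbb R^r:\ Ua\text{ is within }o(1)\text{ of a cheap sequence}\}.$$
This is a subspace. Every fixed polynomial of $z_V$ is within $o(1)$ of a cheap polynomial in each $L^p$ with $p<\infty$.

Fix $\psi$ as in (2), and define $a\in\mathbb R^r$ by $a\cdot u=\mathbb E\langle y,\delta_u\psi\rangle$. To show that $V$ is closed, it suffices to show that $a\in V$. Assume $a\ne0$ and put $w=Ua/|a|$. Take $\tau$ and $v$ from Lemma 6(a), and split
$$w=w^++w^-,\qquad w^+=G(G+\tau)^{-1}w,\qquad w^-=\tau(G+\tau)^{-1}w.$$
The vector $w^+$ is cheap, because $w^{+\top}M^{-1}w^+\le c\,\tau^{-1/4}$. Since $|w^-|^2\le w\cdot w^-$, it remains to prove that $w\cdot w^-\to0$.

Regard $\psi$ as a function of $x$, and write $\delta_u\psi=(u\cdot x)\psi-\partial_u\psi$ also for $u\in\mathbb R^d$. The part of $x$ orthogonal to the range of $U$ is independent of $(z,y)$. Therefore
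$$|a|\;w\cdot w^-=\mathbb E\langle y,\delta_{w^-}\psi\rangle=\mathbb E\langle R,\delta_{w^-}\psi\rangle+\mathbb E\langle f,\delta_{w^-}\psi\rangle.$$

For the first term, expand
$$\delta_{w^-}\psi=(w\cdot x)\psi-(w^+\cdot x)\psi-\partial_{w^-}\psi.$$
Up to $o(1)$ in $L^2$, this is a finite combination, with bounded coefficients, of the products $h\,p(z)$ covered by (7). So the first term tends to zero.

By Gaussian integration by parts, the second term equals $\mathbb E\langle\partial_vf,\psi\rangle+O(|w^--v|)$. Here $|w^--v|^2\le\Gamma\to0$, and Lemma 5(a) gives $\|\partial_vf\|_2^2\le6\Gamma+C\lambda\to0$. Hence $a\in V$. So $V$ is closed and contains $V_*$.

*Step 5: conclusion.* Let $h$ be a polynomial of $z_{V_*}$, and let $\tilde h$ be a cheap polynomial approximating it. By the definition of $f$ and by (6),
$$\mathcal E(f)\le\mathcal E(\tilde h)+\lambda\|\tilde h\|_M^2\to\mathcal E(h).$$
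The infimum of $\mathcal E(h)$ over such $h$ is $\mathcal E_*$. ∎

### 3.3 Discussion

**Alignment and low rank.** Simon (2022) proposed these as signatures of a good adaptive kernel, and Step 4 establishes a version of both. Initially every direction has weight $1/(16d)$. At a quiet step, $UV_*$ lies, up to a small error, in the span of eigenvectors of $M$ whose eigenvalues are bounded below independently of $d$. Since the trace is fixed, the number of these eigenvectors is bounded too.

**Why the fourth root.** The following is a heuristic and is not used in the proofs. Suppose the metric is the $p$-th power of the AGOP. A direction of weight $m$ with a residual correlation of degree $k$ receives new weight about $(m^k/\lambda)^{2p}$. At fixed $\lambda$, growth from $m\approx1/d$ therefore requires $2pk\le1$. Meanwhile, quadratic sampling noise adds about $d^{1-4p}$ to the trace, which stays bounded only if $p\ge1/4$. For $k=2$ both conditions hold only at $p=1/4$. The same power gives the nuclear norm in linear RFM (Radhakrishnan et al., 2025).

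**Neural networks.** The guarantees we know for networks trained by standard gradient methods on about $d$ samples concern particular families, such as certain staircases (Abbe et al., 2023) and single-index polynomials (Lee et al., 2024). Theorem 2 treats every link with a model that consists only of a learned kernel and a regression.

## 4 Conclusions

On Gaussian multi-index models, a kernel learned by iterating the AGOP reaches the risk $\mathcal E_*$ from $O(d)$ samples. This is the Bayes risk when the leap is at most two. For classification it matches the statistical query lower bound at every leap.

The result has limits. The inputs are isotropic Gaussian, the threshold $\lambda_0$ is not explicit, and the exponent $48$ has not been optimized. The proof uses the exponential kernel, the fourth root, the moving average and the clipping. It does not cover the undamped Laplace-kernel iteration that is common in practice.

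## Appendix A: Uniform Estimate Proofs

This appendix proves Lemma 5. Write $s=x^\top Mx$, $\Lambda=\lambda^{-6}$ and $g=\mathbb E[y\mid x]$.

Jensen's inequality gives $\mathbb Ee^{4s}\le\sqrt2$. Since $|h|\le\|h\|_Me^{s/2}$, we have $\|h\|_8\le2\|h\|_M$. As an operator on $L^2$, we have $0\preceq S\preceq2$ and $\|SF\|_M^2=\langle F,SF\rangle$. Finally $f=S(S+\lambda)^{-1}g$, so $\|f\|_2\le1$.

**A uniform law of large numbers.** Let $\mathcal B$ consist of the functions
$$\frac{\cos(\omega\cdot x)}{1+|\omega|^2},\qquad \frac{\sin(\omega\cdot x)}{1+|\omega|^2},\qquad \omega\in\mathbb R^d.$$
Let $\mathcal U_M$ consist of the unit ball of $\mathcal H_M$, the coordinates of $y$, and the functions in $e^{s/2}\mathcal B$. We claim that
$$\Delta:=\sup_M\ \sup_{F_1,F_2\in\mathcal U_M}\big\|(\hat{\mathbb E}-\mathbb E)[F_1F_2\,\tilde x\tilde x^\top]\big\|\quad\text{satisfies}\quad\mathbb E\Delta\le C\lambda^6. \tag{8}$$

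Call a class of functions *tame* if it is uniformly bounded by $C$ and has Rademacher complexity at most $C\sqrt{d/n}$. Sums and closed absolutely convex hulls of tame classes are tame. So are products, by the contraction principle (Ledoux and Talagrand, 1991) and the identity $4ab=(a+b)^2-(a-b)^2$.

By contraction, the part of $\mathcal B$ with $|\omega|\le1$ is tame, and the part with $2^{j-1}<|\omega|\le2^j$ has complexity at most $C2^{-j}\sqrt{d/n}$. So $\mathcal B$ is tame. With $\omega\sim N(0,M)$,
$$K_M(x,x')=e^{s(x)/2}\,e^{s(x')/2}\;\mathbb E_\omega\cos(\omega\cdot(x-x')),\qquad \mathbb E_\omega(1+|\omega|^2)^2\le2. \tag{9}$$
Thus every $h$ in the unit ball of $\mathcal H_M$ satisfies
$$e^{-s/2}h=\mathbb E_\omega\big[c_1(\omega)\cos(\omega\cdot x)+c_2(\omega)\sin(\omega\cdot x)\big],\qquad \mathbb E_\omega(c_1^2+c_2^2)\le1.$$
As in Barron (1993), it follows that $e^{-s/2}h$ lies in twice the closed absolutely convex hull of $\mathcal B$.

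The class of all the functions $s$ has complexity at most $\mathbb E\|n^{-1}\sum_j\epsilon_jx^{(j)}x^{(j)\top}\|\le C\sqrt{d/n}$, where the $\epsilon_j$ are random signs. Both $\sqrt\rho$ and $\sqrt{\rho e^s/\Lambda}$ are functions of $s$ that are $1$-Lipschitz and bounded by $1$. Hence the class of all $\rho F_1F_2/\Lambda$, with $M$ varying, is tame.

Let $\ell=v\cdot\tilde x$ with $|v|=1$, and let $B=4(n/d)^{1/8}$. Split $\ell^2=\min(\ell^2,B^2)+(\ell^2-B^2)_+$. The class $\min(\ell^2,B^2)/B^2$ is tame. By symmetrization, the first piece contributes at most $C\Lambda B^2\sqrt{d/n}$ to $\mathbb E\Delta$.

The second piece is at most $4(|v'\cdot x|-B/4)_+^2$, where $v'$ is $v$ without its first coordinate. If $X$ is the $n\times d$ data matrix, then
$$\sup_{|v'|\le1}\big|(|Xv'|-B/4)_+\big|=\sup_{|u|,|v'|\le1}\big(u^\top Xv'-B\|u\|_1/4\big).$$
By the Sudakov–Fernique inequality this has mean at most $C(\sqrt d+\sqrt n/B)$. It is $1$-Lipschitz in $X$, so its variance is at most $1$. The empirical and population averages of the second piece therefore contribute at most $C\Lambda(d/n+B^{-2})$.

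Lastly $1-\rho\le e^s/\Lambda$, so removing the weight $\rho$ from the population average costs at most $C/\Lambda$. In total $\mathbb E\Delta\le C\Lambda(d/n)^{1/4}+C/\Lambda$, which gives (8).

From now on assume $\Delta\le\lambda^4$. By Markov's inequality this has probability at least $1-C\lambda^2$. In particular $\hat{\mathbb E}e^s\le3$, so $\hat{\mathbb E}|h|^2\le3\|h\|_M^2$.

**Population derivatives.** We show that for unit $v$,
$$\|\partial_vf\|_2+\|(v\cdot x)f\|_2\le\lambda^{-o(1)}. \tag{10}$$
The function $f$ is entire, with $|f(\zeta)|\le\|f\|_Me^{\zeta^*M\zeta/2}$. Cauchy's estimate gives $|\partial_v^kf|\le2\,k!\,\lambda^{-1/2}e^{s}$. Expand $f=\sum_jf_j$ by Hermite degree in $v\cdot x$. Then
$$\|\partial_v^kf\|_2^2=\sum_jj(j-1)\cdots(j-k+1)\,\|f_j\|_2^2\le C_k/\lambda.$$
For $j_0\ge2k$ this implies $\|\partial_vf\|_2^2\le j_0+C_k'\,j_0^{1-k}/\lambda$. Taking $j_0=2k\lambda^{-1/k}$ with $k$ arbitrary bounds the first term of (10). The second term is at most $\|f\|_2+2\|\partial_vf\|_2$, since $(v\cdot x)f=\delta_vf+\partial_vf$ and $\|\delta_vf\|_2^2=\|f\|_2^2+\|\partial_vf\|_2^2$.

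**Proof of Lemma 5(a) and (b).** By (4), $(\hat S+\lambda)(\hat f-f)=(\hat S-S)R$. The operator $\hat S$ is positive semidefinite on $\mathcal H_M$. By duality, $\|(\hat S-S)R\|_M\le C\lambda^{-1/2}\Delta$. Therefore
$$\|\hat f-f\|_M\le C\lambda^{5/2}. \tag{11}$$
Together, the bound on $\Delta$, (10) and (11) give (b) and the statement about risks in (a).

Next, (4) gives $\partial_v(\hat f-f)=\Xi Mv$, where $\Xi:\mathbb R^d\to\mathcal H_M^q$ is defined by
$$\lambda\,\Xi u=(\hat S-S)\big((u\cdot x)\hat R\big)+S\big((u\cdot x)(f-\hat f)\big).$$
For $F\in\mathcal U_M$, formula (9) gives
$$\sum_i\|(\hat S-S)(x_iF)\|_M^2=\mathbb E_\omega\big|(\hat{\mathbb E}-\mathbb E)[Fe^{s/2}e^{\mathrm i\omega\cdot x}x]\big|^2\le4\Delta^2.$$
The same formula and Bessel's inequality give $\sum_i\|S(x_iF)\|_M^2\le\mathbb E[F^2e^s]\le C$. With (11), we obtain
$$\|\Xi\|_{\rm HS}\le C\lambda^{3/2}. \tag{12}$$
Also $\|\partial_vf\|_M\le C\lambda^{-3/2}$ by (4), so $\hat{\mathbb E}|\partial_vf|^2$ and $\|\partial_vf\|_2^2$ differ by at most $C\lambda$. Combining this with (12), each of $v^\top Av$ and $\|\partial_vf\|_2^2$ is at most twice the other plus $C\lambda$. This completes (a). By (10), it also shows that $\|A\|\le\lambda^{-o(1)}$. ∎

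**Proof of Lemma 5(c).** The gradient of $f$ solves a Sylvester-type equation whose right side is nearly of rank $r$. Such equations force singular values to decay (cf. Beckermann and Townsend, 2017), and we verify this directly.

Define $D_uF=S((u\cdot x)F)-(Mu\cdot x)\,SF$. Gaussian integration by parts shows that $D_uf=S\partial_uf$, and that $D_ug=0$ when $U^\top u=0$. So the functions $D_ug$ span a space of dimension at most $r$. They satisfy $\|D_ug\|_2\le C|u|$.

Use coordinates in which $M$ is diagonal, with entries $m_i$. By (4),
$$\lambda\,\partial_if=m_i\big(D_ig-S\partial_if+\lambda m_ix_if\big).$$
Solving for $\partial_if$ gives
$$\partial_if=m_i(\lambda+m_iS)^{-1}D_ig+m_i^2\,(x_if-k_i),\qquad k_i=m_iS(\lambda+m_iS)^{-1}(x_if). \tag{13}$$
All these functions are continuous, so (13) holds at the sample points. By the spectral theorem, $\|k_i\|_2\le\|x_if\|_2$ and $\|k_i\|_M\le\lambda^{-1/2}\|x_if\|_2$. The bound on $\Delta$ and (10) then give $\hat{\mathbb E}|x_if-k_i|^2\le\lambda^{-o(1)}$.

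Now consider the first term of (13). For $m\in(0,1/16]$, set $\bar m=0$ if $m\le\lambda/4$. Otherwise let $\bar m$ be the power of two in $[m,2m)$. For $\sigma\in[0,2]$, the number $\theta=(\bar m-m)\sigma/(\lambda+\bar m\sigma)$ satisfies $|\theta|\le\min(1/2,\ m\sigma/\lambda)$, and
$$\frac m{\lambda+m\sigma}=\sum_{k<k_0}\frac{m(\bar m-m)^k\sigma^k}{(\lambda+\bar m\sigma)^{k+1}}+\frac{m\,\theta^{k_0}}{\lambda+m\sigma}.$$
With $k_0=1+\lceil2\log_2(1/\lambda)\rceil$, the remainder is at most $m^2\sigma$ in absolute value.

Substitute $S$ for $\sigma$ and apply the result to $D_ig$. The remainder has $\mathcal H_M$-norm at most $Cm_i^2$. The sum lies in the span of the functions $S^k(\lambda+\bar mS)^{-k-1}D_ug$, taken over all $k<k_0$, all $\bar m$ and all $u$. This span does not depend on $i$ and has dimension $k_1\le C\log^2(1/\lambda)$.

Let $L:\mathbb R^d\to L^2(\hat{\mathbb E};\mathbb R^q)$ be the map $v\mapsto\partial_v\hat f$, so that $L^*L=A$. We have shown that $L=L_0+L_1+\iota\,\Xi M$, where:

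- $L_0$ has rank at most $k_1$;
- the $i$-th column of $L_1$ has norm at most $m_i^2\lambda^{-o(1)}$;
- $\iota$ is the restriction of $\mathcal H_M^q$ to the sample, with $\|\iota\|_{\rm HS}^2=q\,\hat{\mathbb E}e^s\le3q$.

Let $\Phi(X)=\sum_j\sigma_j(X)^{1/2}$, where the $\sigma_j$ are singular values. This functional is subadditive (McCarthy, 1967), so $\Phi(L_1)\le\lambda^{-o(1)}\sum_im_i$. Hölder's inequality for Schatten quasi-norms and (12) give
$$\Phi(\iota\,\Xi M)^2\le\|\iota\|_{\rm HS}\,\|\Xi\|_{\rm HS}\operatorname{tr}M\le C.$$
Since $\sigma_{k_1+j}(L)\le\sigma_j(L-L_0)$, we conclude that
$$\operatorname{tr}A^{1/4}=\Phi(L)\le k_1\|A\|^{1/4}+\Phi(L_1)+\Phi(\iota\,\Xi M)\le\lambda^{-o(1)}.\qquad∎$$

## Appendix B: Slow Growth Proofs

This appendix proves Lemma 6. For $t>0$ let
$$v_t=(G+t)^{-1}w,\qquad v_t'=(G+\beta A+t)^{-1}w,\qquad e_t=v_t-v_t'.$$
Then $(G+t)e_t=\beta Av_t'$. The integral formula for the logarithm gives
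$$\Gamma=\int_0^\infty w\cdot e_t\,dt=\int_0^\infty\big(e_t^\top(G+t)e_t+\beta\,v_t'^\top Av_t'\big)\,dt. \tag{14}$$

**Proof of Lemma 6(a).** Since $\log3>1$, the integrand in (14) is at most $\Gamma/\tau$ at some $\tau\in[\beta,3\beta]$. Take $v=\tau v_\tau'$. Then $|\tau v_\tau-v|^2=\tau^2|e_\tau|^2\le\Gamma$ and $v^\top Av\le\tau\Gamma/\beta\le3\Gamma$. ∎

**A decomposition by scale.** For the other two parts, define
$$w_\tau=\frac1{\pi\sqrt2}\int_\tau^\infty t^{-1/4}Nv_t\,dt,\qquad\tau\in[0,\infty].$$
We have $\int_0^\infty t^{-1/4}(1+t)^{-1}dt=\pi\sqrt2$. So on an eigenspace of $N$ with eigenvalue $\mu$, the map $w\mapsto w_\tau$ multiplies by a number that decreases continuously from $1$ to $0$ as $\tau$ grows. That number is at most $\mu\tau^{-1/4}$. Hence $w_0=w$, $w_\infty=0$, and
$$|w_\tau|\le\min(1,\ \|N\|\tau^{-1/4}),\qquad w_\tau^\top N^{-1}w_\tau\le\tau^{-1/4}. \tag{15}$$

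Suppose that $(b\cdot Nv)^2\le\kappa\tau^{-1/4}[v]$ for all $v$. We claim that
$$|b\cdot(w_{\tau'}-w_\tau)|\le\eta+|b|\sqrt\Gamma\qquad\text{for all }\tau'\le\tau. \tag{16}$$
Substitute $v_t=e_t+v_t'$ in the definition of $w_\tau$. We use the integrals
$$\int_0^\infty\frac{t^{-1/2}\mu^2}{\mu^4+t}\,dt=\pi,\qquad\int_0^\infty\frac{t^{1/2}\mu^2}{(\mu^4+t)^2}\,dt=\frac\pi2.$$
The first, with Cauchy–Schwarz and (14), gives
$$\int_0^\infty t^{-1/4}|b\cdot Ne_t|\,dt\le|b|\sqrt{\pi\Gamma}.$$
The second, with $2t^{1/2}N^2\preceq G+t$, gives $\int_0^\infty t^{1/2}|Nv_t'|^2dt\le\pi+\Gamma$. By the hypothesis on $b$ and Hölder's inequality with exponents $2,4,4$,
$$\begin{aligned}\int_0^\tau t^{-1/4}|b\cdot Nv_t'|\,dt&\le\kappa^{1/2}\tau^{-1/8}\int_0^\tau t^{-3/8}\big(t^{1/2}|Nv_t'|^2\big)^{1/4}\big(v_t'^\top Av_t'\big)^{1/4}dt\\&\le2\kappa^{1/2}(\pi+\Gamma)^{1/4}(\Gamma/\beta)^{1/4}\le3\eta.\end{aligned}$$
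Adding the two bounds and dividing by $\pi\sqrt2$ proves (16).

**Proof of Lemma 6(b).** Apply (16) with $\tau'=0$, $\tau^{1/4}=J\|N\|$, and $J\kappa$ in place of $\kappa$. By (15), the remaining term satisfies $|b\cdot w_\tau|\le|b|/J$. ∎

**Proof of Lemma 6(c).** Choose $0=\tau_0<\dots<\tau_J=\infty$ with $w\cdot w_{\tau_j}=1-j/J$, and let $p_j=w_{\tau_{j-1}}-w_{\tau_j}$. Telescoping gives
$$w^\top Qw=2\sum_{j=1}^{J-1}p_j^\top Qw_{\tau_j}+\operatorname{tr}(QZ),\qquad Z=\sum_{j=1}^Jp_jp_j^\top.$$
By (15), the vector $b=Qw_{\tau_j}$ satisfies the hypothesis of (16) at $\tau=\tau_j$. So each term of the first sum is at most $\eta+\|Q\|\sqrt\Gamma$ in absolute value.

Each $p_j$ is obtained by applying a nonnegative function of $N$ to $w$. Hence $p_j\cdot p_k\ge0$, and $\sum_kp_j\cdot p_k=p_j\cdot w=1/J$. It follows that $\operatorname{tr}Z\le1$ and $\|Z\|_F^2=\sum_{j,k}(p_j\cdot p_k)^2\le1/J$. Therefore
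$$|\operatorname{tr}(QZ)|\le\|Q-Q_0\|+\|Q_0\|_F/\sqrt J.\qquad∎$$

## Appendix C: Corollary and Lower Bound Proofs

**Proof of Corollary 3.** Let $Y_j$ be $Y$ rounded toward zero to a multiple of $2^{-j}$ and clipped to $[-j,j]$. Let $y_j$ be its one-hot encoding. Since $y_j$ is a linear function of $y_{j+1}$, the smallest closed subspace for $y_j$ increases with $j$. It therefore equals a fixed $V$ for all large $j$.

The $\sigma$-fields of the $Y_j$ increase to that of $Y$. By (1) and martingale convergence, $u\cdot z$ and $(u\cdot z)^2-1$ have mean zero given $(z_V,Y)$ for every unit $u\perp V$. So $Y$ is independent of $z$ given $z_V$, and $y_j$ has leap at most two for large $j$.

Fix such a $j$ with $\|Y-Y_j\|_2^2\le\varepsilon/4$, and write $Y_j=a\cdot y_j$. For a given kernel, KR is linear in the labels. The claim follows from Theorem 2 applied with accuracy at most $\varepsilon/(4+4|a|^2)$.

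For $Y=p(z)$ we use the argument of Chen and Meka (2020). The two moment conditions give $\mathbb E[\,|z_{V^\perp}|^2\mid z_V,Y]=\dim V^\perp$. If $p$ depended on $z_{V^\perp}$, then $p(z_V,\cdot)$ would be unbounded for almost every $z_V$. Given such a $z_V$ and a large enough $t$, the event $|Y|>t$ would have positive probability and would force $|z_{V^\perp}|^2>\dim V^\perp$. This is a contradiction. ∎

The remaining proofs use two standard facts. If the Hermite expansions of $\phi$ and $\phi'$ begin at degree $k$, then
$$|\mathbb E\langle\phi(U^\top x),\phi'(U'^\top x)\rangle|\le\|U^\top U'\|^k\,\|\phi\|_2\|\phi'\|_2. \tag{17}$$
If $U$ and $U'$ are independent and uniform, then
$$\mathbb P(\|U^\top U'\|>\theta)\le2r^2e^{-d\theta^2/(2r^2)}. \tag{18}$$

**Proof of Proposition 1.** The predictor lies in a subspace of dimension at most $nq$ that is independent of $U$. Let $P$ be the orthogonal projection onto its square-integrable part. Let $g'_U$ be the part of $g=\mathbb E[y\mid x]$ of Hermite degree at least two. By Cauchy–Schwarz for the Hilbert–Schmidt inner product, (17) and (18),
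$$\mathbb E\|Pg_U'\|_2^2\le\sqrt{nq}\,\big(\mathbb E\langle g'_U,g'_{U'}\rangle^2\big)^{1/2}\le C\sqrt n/d\to0.$$
Moreover $\|g-Pg\|_2\|g_U'\|_2\ge\|g_U'\|_2^2-\|Pg_U'\|_2$. So the expected risk is at least $\mathcal E_{\rm Bayes}+\|g_U'\|_2^2-o(1)$, and the first two terms are the risk of the best affine predictor. ∎

**Proof of Proposition 4.** We may fix the algorithm's internal randomness. We may also project its output onto the simplex, so that the loss lies in $[0,2]$.

(a) Condition on the restriction of $U$ to $V_*$, and let $W$ be its restriction to $V_*^\perp$. Then $W$ is a uniform frame in dimension $d-\dim V_*$. Let $\mathbb P_0$ be the law of $(x,y)$ under which $y$ is drawn given $z_{V_*}$ alone. Under $\mathbb P_0$, every predictor has risk at least $\mathcal E_*$.

The likelihood ratio $L_W=p(y\mid z)/p(y\mid z_{V_*})$ satisfies $\mathbb E_0L_W^2\le q$. By (1), given $(z_{V_*},y)$, the Hermite expansion of $L_W-1$ begins at degree three. So (17) gives
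$$|\mathbb E_0(L_W-1)(L_{W'}-1)|\le q\,\|W^\top W'\|^3.$$

Fix a query $\phi$ and a tolerance $\tau$. Let $\Omega$ be the set of $W$ with $\mathbb E_W\phi-\mathbb E_0\phi>\tau$, and let $\pi_0$ be its probability. For every $\theta>0$, Cauchy–Schwarz gives
$$\pi_0^2\tau^2\le\Big\|\int_\Omega(L_W-1)\,d\mathbb P(W)\Big\|_{L^2(\mathbb P_0)}^2\le q\,\pi_0^2\theta^3+q\,\mathbb P(\|W^\top W'\|>\theta).$$
Take $\tau=d^{-3/4+\delta}$ and $q\theta^3=\tau^2/2$. Then (18) yields $\pi_0\le Cd\exp(-d^{4\delta/3}/C)$. The same bound holds for $-\phi$.

Answer each query by $\mathbb E_0\phi$ whenever that answer is valid. Consider the run in which every query receives this answer, and count half the loss of its output as one more query. By a union bound, all these answers are valid with probability $1-o(1)$. On that event the risk is at least $\mathcal E_*-2\tau$.

(b) Repeat the computation with $\{0\}$ in place of $V_*$, exponent $1$ in place of $3$, and $\tau=\varepsilon/4$. It shows that any fixed predictor has risk below $\mathcal E_{\{0\}}-\varepsilon/2$ with probability at most $C_\varepsilon e^{-d/C_\varepsilon}$ over $U$. The training inputs are independent of $U$, and given them the algorithm has at most $q^n$ possible outputs. For $n\le cd$ with $c$ small, a union bound over these outputs finishes the proof. ∎
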